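# Network Defense with Hard Budgets: Communities, Expanders, and the Limits of the General Lotto Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender and an attacker place resources on the nodes of a network, and a link survives only if the defender wins both endpoints. Aghajan, Paarporn and Marden studied this contest as a General Lotto game, in which budgets bind in expectation. We study the Colonel Blotto game that it relaxes, in which budgets can never be exceeded. On bipartite networks we give an exact equilibrium when the defender has at least twice the attacker's budget and a degree condition holds. The other main results are asymptotic, and concern networks in which every node touches a vanishing fraction of the links.

- At every budget ratio, one combinatorial quantity determines the value within a factor of two.
- On a class closed under subgraphs, the Lotto relaxation is exact in the limit if and only if the class contains no expanders.
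- The networks that are best for the defender at all budget ratios are exactly those that nearly split into small communities and have no cut noticeably larger than a random one.
- On random networks of growing average degree, the value tends to the square of the classical Lotto payoff.

Consequently the relaxation can overstate a weak defender's payoff by an arbitrarily large factor. Moreover, a large complete network is harder to defend than a long path precisely when the defender has the smaller budget.

## I. Introduction

The operator of a network usually has a fixed stock of guards, sensors or repair crews. The standard model for allocating such a stock against an adversary is the Colonel Blotto game [7], [17]. Since that game is difficult, much of the security literature works with the General Lotto game [9], [13], [14], where a player may overspend as long as the budget is met on average. For additive objectives this is well justified, because the two values converge as the number of battlefields grows [15].

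Aghajan, Paarporn and Marden [1] introduced a networked objective: the defender receives the fraction of edges on which it wins both endpoints. They solved the Lotto game on bipartite graphs and found that all such graphs have the same value. They also showed that no graph has a smaller value, and took this as evidence that connectivity favors the defender.

This paper asks whether those conclusions hold for the Blotto game, and which features of a network govern its defense when budgets are hard. The difficulty is visible in the equilibrium of [1]. A defender with a small budget usually spends nothing, and occasionally protects the entire network at many times its budget. This correlation is useful because an edge needs both endpoints at once, but a hard budget forbids it. We show that the defender's ability to find a substitute depends on the expansion of the network.

### A. First illustrative examples

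Give the attacker ten times the defender's budget. Consider three networks with $n$ nodes and average degree $d$, where $d$ and $n/d$ both tend to infinity. Our results give the following limits for the fraction of surviving edges.

| Network | Lotto value | Blotto value |
|---|---|---|
| (a) Disjoint copies of $K_{d,d}$ | $1/40$ | $1/40$ |
| (b) Disjoint copies of $K_{d+1}$ | $1/30$ | $1/30$ |
| (c) Erdős–Rényi graph | $1/30$ | $1/400$ |

In (a) and (b) the defender can protect a few randomly chosen components. In (c) it can hold one node in twenty, and whichever nodes it holds, only about one edge in four hundred joins two of them. The three networks have the same edge density, and the relaxation does not distinguish (b) from (c).

### B. Our contributions

For bipartite networks, Theorem 3.1 gives an exact Blotto equilibrium with the payoff found in [1], when the budget ratio is at least two and a degree condition holds.

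The remaining results apply to large networks without dominant hubs. Theorem 3.2 shows that the ratio two is a sharp threshold: below it, bipartite expanders fall strictly short of the Lotto payoff. A sequence of bipartite networks attains that payoff at all ratios if and only if deleting a vanishing fraction of the edges breaks it into small pieces.

For general networks, Theorem 4.1 determines the value within a factor of two. Theorem 4.2 identifies the subgraph-closed classes on which the relaxation is asymptotically exact. Theorem 4.3 finds the largest possible limiting value and characterizes the networks that attain it at all ratios. Proposition 6.1 gives the exact limit on random and complete networks.

### C. Related work

For additive objectives, Blotto equilibria are commonly built by solving the Lotto game and then coupling its marginals so that their sum is constant [13], [17]. Perchet, Rigollet and Le Gouic [16] connected this step to joint mixability [21], and Bichler and Ghosh [2] give recent algorithms. Theorem 3.1 uses the same method. The method does not extend to networks in general, because changing the coupling changes the payoff.

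Objectives that depend on sets of battlefields appear in [6] and [12]. The recent work [20] treats a weakest-link objective with budgets in expectation. For hard budgets on networks, [8] develops numerical methods and [19] studies pure equilibria of a network formation game. We know of no earlier determination of Blotto values for the objective of [1] on the families considered here.

We borrow several ideas from graph theory. Our notion of fragmentability is a weak form of hyperfiniteness [18]. We use recursive sparse cuts as in [10] and quasirandomness in the spirit of [3]. The constants $1/4$ and $1/3$ below also arise for minimum sum vertex cover on regular graphs [5].

**Notation:** For $x\in\mathbb R_+^V$ we write $x(S)=\sum_{i\in S}x_i$ and $|x|=x(V)$. We write $t_+=\max\{t,0\}$ and $\hat t=\min\{t,1\}$. The symbol $\operatorname{avg}$ denotes the average over edges $\{i,j\}\in E$.

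## II. Problem Formulation

Let $G=(V,E)$ be a simple graph with $m\ge1$ edges and degrees $d_i$. Isolated nodes are always discarded. Put $\mu_i=d_i/(2m)$, and call $\mu(S)$ the *volume* of $S$. Let $e(S)$ be the fraction of edges with both endpoints in $S$, and $\partial(S)$ the fraction with exactly one. Then
$$\mu(S)=e(S)+\tfrac12\partial(S).\tag{1}$$

The defender chooses $x\in\mathbb R_+^V$ and the attacker chooses $y\in\mathbb R_+^V$. As in [1], ties go to the defender, whose payoff is
$$\pi(x,y)=e(\{i:x_i\ge y_i\}).$$
The attacker receives $1-\pi(x,y)$. The budgets are $X,Y>0$, and the players randomize independently.

- In the *Network Blotto game*, $|x|\le X$ and $|y|\le Y$ with probability one.
- In the *Network Lotto game*, $\mathbb E|x|\le X$ and $\mathbb E|y|\le Y$.

In each game the defender's strategies form a weakly compact convex set. The expected payoff is affine in each strategy and upper semicontinuous in the defender's. Under these hypotheses Kneser's minimax theorem [11] gives a value and an optimal strategy for the defender.

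By scaling, the values depend on the budgets only through $\rho=X/Y$, so we may normalize $Y$ as convenient. We denote the Blotto value by $B(\rho;G)$ and the Lotto value by $\Lambda(\rho;G)$, and we set $r=\max\{\rho,1/\rho\}$.

Three functions will recur:
$$L(\rho)=\begin{cases}\frac\rho2,&\rho\le1\\[2pt] 1-\frac1{2\rho},&\rho\ge1\end{cases}\qquad
\gamma(\rho)=\begin{cases}\frac\rho4,&\rho\le2\\[2pt] 1-\frac1\rho,&\rho\ge2\end{cases}\qquad
\bar\gamma(\rho)=\begin{cases}\frac\rho3,&\rho\le1\\[2pt] 1-\frac1\rho+\frac1{3\rho^2},&\rho\ge1.\end{cases}$$
The first is the value of the classical additive Lotto game. The second comes from [1, Theorem 3.1], which states that $\Lambda(\rho;G)=\gamma(\rho)$ for every bipartite $G$.

**Definition 2.1.** We use four parameters of $G$.

- The *hub share* is $h(G)=\max_i d_i/m$.
- The *fragmentation number* $\operatorname{fr}(G)$ is the least $\eta$ such that $V$ has a partition into parts of volume at most $\eta$, with at most $\eta m$ edges between different parts.
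- The *conductance* is $\phi(G)=\min_{\varnothing\ne S\ne V}\dfrac{\partial(S)}{\mu(S)(1-\mu(S))}$.
- The *cut surplus* is $\operatorname{sur}(G)=\max_S\partial(S)-\frac12$. It is nonnegative, because a random cut contains half the edges on average.

A sequence $(G_k)$ is *hub-free* if $h(G_k)\to0$. It is *fragmentable* if $\operatorname{fr}(G_k)\to0$. It is an *expander sequence* if it is hub-free and $\inf_k\phi(G_k)>0$.

Since $h\le2\operatorname{fr}$, fragmentable sequences are hub-free. Examples include paths, grids and hypercubes. Repeated use of planar edge separators [4] shows that all hub-free planar sequences are fragmentable as well. Limits in $k$ are always taken with $\rho$ fixed.

## III. Bipartite Networks

### A. Equilibrium characterizations

The first result holds on finite networks, with no error term.

**Theorem 3.1.** *Suppose $V$ is partitioned into independent sets, each of volume at least $Y/X$, and suppose $h(G)\le Y/X$. Then the Network Blotto game has an equilibrium in which the defender receives $1-Y/X$. In particular,*
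$$B(\rho;G)=\gamma(\rho)\qquad\text{whenever $G$ is bipartite and } 2\le\rho\le 1/h(G).$$

Some degree condition is needed. On a single edge with $X\ge2Y$, the defender wins surely by splitting its budget evenly.

Below the ratio two, the value depends on the network.

**Theorem 3.2.** *Let $(G_k)$ be a hub-free sequence of bipartite graphs.*

*(a) For every $\rho$, $\ \limsup_k B(\rho;G_k)\le\gamma(\rho)$.*

*(b) $B(\rho;G_k)\to\gamma(\rho)$ for every $\rho$ if and only if $(G_k)$ is fragmentable.*

*(c) If $(G_k)$ is an expander sequence, then $\limsup_kB(\rho;G_k)<\gamma(\rho)$ for every $\rho<2$.*

The next result shows how far the value can fall.

**Proposition 3.1.** *Let $\rho\le3/2$. Every hub-free bipartite sequence satisfies*
$$\liminf_kB(\rho;G_k)\ge\frac{2\rho^2}{9+6\rho^2},\qquad\text{while}\qquad\limsup_kB(\rho;K_{k,k})\le\frac{2\rho^2}{9}.$$

To leading order in small $\rho$, the limiting values of bipartite networks therefore range from $2\rho^2/9$ to $\rho/4$. The relaxation assigns $\rho/4$ to all of them.

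### B. Interpretation of equilibrium strategies

Let $V_1,V_2$ be the two sides. In the setting of Theorem 3.1, the defender can draw one uniform $U\in[0,1]$, send $UX$ to $V_1$ and $(1-U)X$ to $V_2$, and divide each amount in proportion to degrees. The attacker picks a side at random and spends its whole budget there. The marginals are those of [1], but the two sides of the defense are now negatively correlated.

For $\rho<2$, the Lotto defender is inactive with probability $1-\rho/2$, and neighbors must be inactive together. A defender with a hard budget can imitate this only by protecting one region and abandoning the rest. The edges that leave the region are then exposed. Theorem 3.2 shows that no other strategy avoids this loss.

## IV. Beyond Bipartite Graphs

The region should contain many edges, and its location should be hard to predict. The following quantity measures how well these two demands can be met together.

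**Definition 4.1.** For $t\in(0,1]$, the *packing profile* $\beta_G(t)$ is the largest $\beta$ for which there is a random set $S\subseteq V$ such that $e(S)\ge\beta$ with probability one and $\mathbb P(i\in S)\le t$ for every node $i$.

Such a set has $\mathbb E\mu(S)\le t$, so
$$\beta_G(t)\le\max\{e(S):\mu(S)\le t\}\le t.\tag{2}$$
In the other direction, if $G$ has $\ell$ disjoint node sets that each span at least $\beta m$ edges, then $\beta_G(1/\ell)\ge\beta$.

**Theorem 4.1.** *For every graph $G$ and every $\rho>0$,*
$$\tfrac12\,\beta_G(L(\rho))\ \le\ B(\rho;G)\ \le\ \beta_G(L(\rho))+9\,(r\,h(G))^{1/4}.$$

Neither coefficient of $\beta_G$ can be improved. On large perfect matchings, $\beta_G(t)\to t$, and $B\to L/2$ for $\rho\le1$ by Theorem 3.2. On large complete graphs, $\beta_G(t)\to t^2$, and $B\to L^2$ by Proposition 6.1.

We next determine when the relaxation gives the right value.

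**Theorem 4.2.** *(a) For every graph $G$ and every $\rho>0$,*
$$|B(\rho;G)-\Lambda(\rho;G)|\le6\,(r\operatorname{fr}(G))^{1/4}.$$

*(b) Let $\mathcal C$ be a class of graphs closed under taking subgraphs. The following are equivalent.*

1. *For every $\rho$, $\ B-\Lambda\to0$ along every hub-free sequence in $\mathcal C$.*
2. *For some $\rho<2$, $\ B-\Lambda\to0$ along every hub-free sequence in $\mathcal C$.*
3. *$\mathcal C$ contains no expander sequence.*
4. *Every hub-free sequence in $\mathcal C$ is fragmentable.*

The last theorem identifies the hub-free networks that are easiest to defend.

**Theorem 4.3.** *Let $(G_k)$ be hub-free. Then $\limsup_kB(\rho;G_k)\le\bar\gamma(\rho)$ for every $\rho$. Moreover, $B(\rho;G_k)\to\bar\gamma(\rho)$ for every $\rho$ if and only if*
$$\operatorname{fr}(G_k)\to0\qquad\text{and}\qquad\operatorname{sur}(G_k)\to0.$$

Each condition corresponds to one player. Fragmentability lets the defender correlate neighboring nodes without overspending. A vanishing cut surplus prevents the attacker from coordinating so as to avoid hitting the same edge twice. Many large equal cliques satisfy both conditions, and still do when a few edges are added to connect them.

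## V. Analysis and Proofs

### A. Strategies that respect hard budgets

We use the following theorem of Wang and Wang [21]. Suppose that finitely many distributions have nonincreasing densities on intervals $[0,\ell_i]$, and that their means sum to $Z$. If
$$\max_i\ell_i\le Z\le\sum_i\ell_i-\max_i\ell_i,$$
then some random vector with these marginals has sum $Z$ almost surely.

**Lemma 5.1.** *Let $\delta\in(0,1]$ and $\ell_i>0$, and suppose that $Z=\frac\delta2\sum_i\ell_i$ is at least $\max_i\ell_i$. Then there is a random vector with sum $Z$ whose $i$th coordinate is zero with probability $1-\delta$ and otherwise uniform on $[0,\ell_i]$.*

*Proof.* Replace each atom at zero by the uniform law on $[0,\epsilon\ell_i]$, where $0<\epsilon<1$. The densities are nonincreasing. The sum of the means lies between $Z$ and $\frac12\sum\ell_i$, and $\frac12\sum\ell_i\le\sum\ell_i-\max\ell_i$. So the quoted theorem applies. Take a weak limit point of the resulting laws as $\epsilon\to0$. ∎

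**Lemma 5.2.** *On every graph, the defender has a Blotto strategy that earns at least $1-|y|/X$ against every $y$.*

*Proof.* Apply Lemma 5.1 with $\delta=1$ and $\ell_i=d_iX/m$, so that $Z=X\ge\max\ell_i$. Node $i$ is lost with probability at most $y_i/\ell_i$, and it meets a fraction $d_i/m$ of the edges. The expected loss is at most $\sum_iy_i/X$. ∎

**Lemma 5.3.** *Partition $V$ into blocks. Let $v\in\mathbb R_+^V$ be random, with independent restrictions to the blocks. Suppose $\mathbb E|v|\le Z$ and each block receives at most $\sigma Z$. Then there is a random set $D$ such that $v(V\setminus D)\le Z$ always, and each edge meets $D$ with probability at most $3\sigma^{1/3}$.*

*Proof.* We may assume $\sigma<1$. Place each block in $D$ independently with probability $\epsilon=\sigma^{1/3}$. The remaining total has mean at most $(1-\epsilon)Z$ and variance at most $\sigma Z^2$. By Chebyshev's inequality it exceeds $Z$ with probability at most $\sigma/\epsilon^2=\epsilon$. In that event put $D=V$. ∎

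Setting $v$ to zero on $D$ produces a Blotto strategy. This changes the expected payoff against any opponent by at most $3\sigma^{1/3}$. We call the operation *rounding*.

Write $x_i=\mu_iz_i$ and $y_i=\mu_ia_i$, and call $z_i$ and $a_i$ *intensities*. An *independent attack* draws the $a_i$ independently from a bounded interval $[0,K]$, with $\sum\mu_i\mathbb Ea_i\le Y$. For fixed $z$, let $q_i=\mathbb P(a_i\le z_i)$. The defender's payoff is then
$$\operatorname{avg}q_iq_j\ \le\ \sum_i\mu_iq_i^2.\tag{3}$$

Now draw $z$ from an optimal Blotto strategy, and round the attack using singleton blocks. Along a hub-free sequence we obtain
$$B(\rho;G_k)\le\mathbb E\operatorname{avg}q_iq_j+o(1).\tag{4}$$
The error depends only on $K/Y$ and $h(G_k)$.

We will apply (4) to several attacks in order to learn about $z$. The next lemma converts that information into a partition of the graph.

**Lemma 5.4.** *Let $0<\eta<1$. Suppose a random set $S$ always has $\mu(S)\le\eta$, and*
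$$\mathbb E\,\partial(S)<\eta\,\mathbb E\,\mu(S\cap W)\quad\text{for every $W$ with }\mu(W)>\eta.$$
*Then $\operatorname{fr}(G)\le\eta$.*

*Proof.* Start with $W=V$. While $\mu(W)>\eta$, choose a realization with $\partial(S)<\eta\mu(S\cap W)$. Make the nonempty set $S\cap W$ a part, and remove it from $W$. Every edge from this part to the rest of $W$ is counted by $\partial(S)$. The final $W$ is the last part. The volumes of the parts sum to one, so at most $\eta m$ edges are cut. ∎

### B. Equilibrium characterizations on bipartite graphs

*Proof of Theorem 3.1.* By Lemma 5.2 the defender can guarantee $1-Y/X$.

The attacker chooses a class $I$ of the partition with probability $\mu(I)$. On $I$ it applies Lemma 5.1 with $\ell_i=d_iX/m$ and $\delta_I=Y/(X\mu(I))\le1$. Here
$$Z=\delta_I\mu(I)X=Y\ge h(G)X\ge\max_i\ell_i,$$
so the lemma applies and the attacker spends exactly $Y$.

No edge has both endpoints in $I$. Hence against any $x$ with $|x|\le X$ the attacker earns
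$$\sum_I\mu(I)\sum_{i\in I}\frac{d_i}m\,\delta_I\Big(1-\frac{x_i}{\ell_i}\Big)_+\ \ge\ \frac YX\sum_{i\in V}\Big(\frac{d_i}m-\frac{x_i}X\Big)\ \ge\ \frac YX.$$
The two strategies form an equilibrium. The last statement follows because each side of a bipartite graph has volume $1/2$. ∎

*Proof of Theorem 3.2.* For $\rho\ge2$, Theorem 3.1 gives $B=\gamma$ for all large $k$. So let $\rho<2$. Normalize $Y=1/4$, which gives $\gamma(\rho)=X<1/2$.

Draw $z$ from an optimal Blotto strategy, and draw an edge uniformly at random. Let $s$ and $t$ be the intensities at its endpoints in $V_1$ and $V_2$. Then $\mathbb Es+\mathbb Et\le2X$. An independent attack is admissible if its mean intensities on the two sides, weighted by degree, sum to at most $1/2$.

*Step 1: the upper bound.* Attack one side with intensities uniform on $[0,1]$, and put nothing on the other. By (4),
$$B\le\min\{\mathbb E\hat s,\mathbb E\hat t\}+o(1)\le X+o(1).$$
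This proves (a).

In Steps 2 and 3, suppose that $B(\rho;G_k)\to X$. The last display then forces
$$\mathbb Es,\ \mathbb Et,\ \mathbb E\hat s,\ \mathbb E\hat t\ \longrightarrow\ X.\tag{5}$$

*Step 2: the defended region has a small boundary.* Fix $\kappa\in(0,1)$. Put $b=\kappa^2/4$ and $S=\{i:z_i\ge b\}$.

First attack $V_1$ with intensities uniform on $[b,1-b]$, and put nothing on $V_2$. By (4), $\mathbb E(s-b)_+\ge(1-2b)X-o(1)$. Therefore
$$b\,\mathbb P(s\ge b)\le\mathbb Es-\mathbb E(s-b)_+\le2bX+o(1).$$
The same bound holds for $t$, and so
$$\mathbb E\mu(S)\le2X+o(1).\tag{6}$$

Next put intensity $b$ on every node of $V_2$. On each node of $V_1$, use intensity $b$ with probability $\kappa$, and otherwise an intensity uniform on $[0,1+\kappa]$. The means sum to $b+\kappa b+(1-\kappa^2)/2\le1/2$. By (4),
$$X-o(1)\le\kappa\,\mathbb Ee(S)+\frac{1-\kappa}{1+\kappa}\,\mathbb Es.$$
With (5), this gives $\mathbb Ee(S)\ge2X/(1+\kappa)-o(1)$. Combining it with (1) and (6),
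$$\mathbb E\,\partial(S)\le4\kappa X+o(1).\tag{7}$$

*Step 3: proof of (c).* Let $M=\sum\mu_i\hat z_i$. The hard budget gives $M\le X$ in every realization, and (5) gives $\mathbb E(X-M)\to0$. Also $\mu(S)\ge M-b$. For $b<X$, using (6),
$$\begin{aligned}\mathbb E\big[\mu(S)(1-\mu(S))\big]&\ge(X-b)(1-\mathbb E\mu(S))-\mathbb E(X-M)\\&\ge(X-b)(1-2X)-o(1).\end{aligned}$$
Comparing with (7),
$$\limsup_k\phi(G_k)\le\frac{4\kappa X}{(X-b)(1-2X)}.$$
Letting $\kappa\to0$ shows that $\phi(G_k)\to0$. Hence no subsequence of an expander sequence has $B\to\gamma(\rho)$. Together with (a), this proves (c).

*Step 4: proof of (b).* The "if" direction follows from $\Lambda=\gamma$ and Theorem 4.2(a), whose proof below uses only Lemma 5.3.

Conversely, suppose $B\to\gamma$ at every ratio, and fix $\eta\in(0,1)$. Take $\kappa=\eta^2/20$ and $b=\kappa^2/4$. Then choose $\rho$ so small that $X\le b\eta$. The hard budget gives $\mu(S)\le X/b\le\eta$.

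Let $\mu(W)>\eta$. By symmetry, assume $2\mu(W\cap V_1)>\eta$. Attack $W\cap V_1$ with intensity $b$, and put nothing on $V_2$. Attack the rest of $V_1$ with intensities uniform on $[0,c]$, where $c=(1-2b)/(1-\eta)$. The mean on $V_1$ is at most $b+(1-\eta)c/2=1/2$. By (4),
$$X-o(1)\le2\,\mathbb E\mu(S\cap W)+\mathbb Es/c.$$
Since $1-1/c\ge\eta-2b\ge\eta/2$, we obtain $\mathbb E\mu(S\cap W)\ge\eta X/4-o(1)$, uniformly in $W$.

By (7), $\mathbb E\partial(S)\le\eta^2X/5+o(1)$. So Lemma 5.4 gives $\operatorname{fr}(G_k)\le\eta$ for all large $k$. ∎

*Proof of Proposition 3.1.* Normalize $Y=1/3$, so that $X=\rho/3\le1/2$.

*Lower bound.* Let $p(T)=\min\{1,X/T\}$, and put
$$J=\int_0^1\frac{dT}{p(T)p(1-T)}=\frac1{X^2}\Big(\frac16+2\int_0^X(X-T)(1-T)\,dT\Big)\le\frac1{6X^2}+1.$$
The defender draws $T\in(0,1)$ with density $1/(Jp(T)p(1-T))$. Given $T$, it treats the nodes independently. Each node of $V_1$ gets intensity $T$ with probability $p(T)$. Each node of $V_2$ gets intensity $1-T$ with probability $p(1-T)$. All other intensities are zero.

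Given $T$, the expected expenditure is at most $X$, so rounding costs $o(1)$. An edge with $i\in V_1$ and $j\in V_2$ survives if both nodes are selected and $a_i\le T\le1-a_j$. This has probability at least $(1-a_i-a_j)/J$. Since $\operatorname{avg}(a_i+a_j)\le2/3$, the payoff before rounding is at least $1/(3J)\ge2\rho^2/(9+6\rho^2)$.

*Upper bound.* The attacker draws $T$ and $(U_i)_{i\in V}$ independently and uniformly from $[0,1]$. It uses intensities $T\sqrt{U_i}$ on $V_1$ and $(1-T)\sqrt{U_i}$ on $V_2$. For each $T$ this is an independent attack of mean cost $1/3$.

An edge with defense intensities $s,t$ survives with probability
$$H(s,t)=\int_0^1\min\Big\{1,\frac sT\Big\}^2\min\Big\{1,\frac t{1-T}\Big\}^2dT.$$
We claim that $H(s,t)\le2st$. It suffices to consider $0<s,t\le1$.

If $s+t\ge1$, the two endpoints are never both lost, and
$$H(s,t)=1-(1-s)^2-(1-t)^2=2st-(s+t-1)^2.$$
If $s+t<1$, splitting the integral at $s$ and $1-t$ gives
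$$H(s,t)=2st\Big[s+t+st\ln\Big(1+\frac{1-s-t}{st}\Big)\Big]\le2st.$$

On $K_{k,k}$ the payoff is therefore at most $2\bar s\bar t$, where $\bar s,\bar t$ are the average intensities on the two sides. The hard budget gives $\bar s+\bar t\le2X$, so $2\bar s\bar t\le2X^2=2\rho^2/9$. Averaging (4) over $T$ completes the proof. ∎

### C. Security bounds for general graphs

*Proof of Theorem 4.1.* Put $t=L(\rho)$, $\beta=\beta_G(t)$ and $h=h(G)$. Note that $1/(2r)\le t\le\rho/2$ and $t<1$.

*Lower bound.* Assume $\beta>0$. The defender draws $S$ as in Definition 4.1 and applies Lemma 5.2 to the graph induced on $S$. Against any $y$ with $|y|\le Y$, it earns at least
$$\mathbb E\Big[e(S)\Big(1-\frac{y(S)}X\Big)_+\Big]\ge\beta\Big(1-\frac{tY}X\Big)\ge\frac\beta2.$$

*Upper bound.* Every distribution on the nonempty family $\{S:e(S)>\beta\}$ covers some node with probability greater than $t$. By the finite minimax theorem, there is a probability vector $w$ on $V$ that gives weight greater than $t$ to every set in this family. Equivalently,
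$$w(S)\le t\quad\Longrightarrow\quad e(S)\le\beta.\tag{8}$$

Let $\epsilon=(2rh)^{1/4}$. The attacker gives up the nodes with $w_i>h/\epsilon$. There are at most $\epsilon/h$ of them, so they meet at most $\epsilon m$ edges.

On the other nodes it plays $y_i=w_i\xi_i$, where the $\xi_i$ are independent copies of the classical Lotto strategy:

- If $\rho\le1$, then $\xi_i$ is uniform on $[0,2Y]$.
- If $\rho>1$, then $\xi_i$ is uniform on $[0,2X]$ with probability $1/\rho$, and zero otherwise.

In both cases $\mathbb E\xi_i=Y$. Also $\mathbb P(\xi_i\le u)\le c_0+c_1u$ for all $u\ge0$, with constants $c_0,c_1\ge0$ that satisfy $c_0+c_1X=t$. Each $y_i$ is at most $2rYh/\epsilon=\epsilon^3Y$, so rounding the attack costs at most $3\epsilon$.

Fix $x$ with $|x|\le X$. Among the nodes not given up, let $S$ be those that the defender wins against the unrounded attack. The events $\{i\in S\}$ are independent, and
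$$\mathbb Ew(S)\le\sum_i(c_0w_i+c_1x_i)\le t.$$
The entries of the vector $(w_i1_{\{i\in S\}})_i$ are at most $h/\epsilon\le\epsilon^3t$. Lemma 5.3, applied to this vector, gives a set $D$ with
$$w(S\setminus D)\le t\qquad\text{and}\qquad\mathbb Ee(S)\le\mathbb Ee(S\setminus D)+3\epsilon.$$
By (8), $e(S\setminus D)\le\beta$. Adding the three errors gives $B\le\beta+7\epsilon\le\beta+9(rh)^{1/4}$. ∎

*Proof of Theorem 4.2(a).* Let $\eta=\operatorname{fr}(G)$, fix a partition that attains it, and put $\epsilon=(2r\eta)^{1/4}$. We modify an optimal Lotto strategy of the defender in three stages, and bound the loss against any $y$ with $|y|\le Y$.

1. Cap $x_i$ at $d_iY/(\epsilon m)$. This changes the outcome only at nodes where $y_i$ is at least the cap. Their degrees sum to at most $\epsilon m$, so the loss is at most $\epsilon$.
2. Sample the parts independently, each from its own marginal law. Only edges between parts are affected, so the loss is at most $\eta$.
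3. Each part now receives at most $2\eta Y/\epsilon\le\epsilon^3X$. Rounding costs at most $3\epsilon$.

Hence $B\ge\Lambda-\eta-4\epsilon$. The same three stages, with $X$ and $Y$ exchanged, apply to a nearly optimal Lotto strategy of the attacker. They give $B\le\Lambda+\eta+4\epsilon$. Finally, $\eta+4\epsilon\le6(r\eta)^{1/4}$. ∎

*Proof of Theorem 4.2(b).* Part (a) gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate.

*$2\Rightarrow3$.* Suppose $(G_k)$ is an expander sequence in $\mathcal C$. Let $H_k\in\mathcal C$ consist of the edges of a maximum cut of $G_k$.

For each set $S$, at least half of the edges leaving $S$ belong to $H_k$. Otherwise, moving every node of $S$ to the other side would enlarge the cut. In particular, $H_k$ keeps at least half of every degree. It follows that volumes at most double, $h(H_k)\le2h(G_k)$, and $\phi(H_k)\ge\phi(G_k)/8$.

So $(H_k)$ is a bipartite expander sequence in $\mathcal C$. Its Lotto value is $\gamma$, and Theorem 3.2(c) contradicts statement 2.

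*$3\Rightarrow4$.* Fix $\eta\in(0,1)$ and let $\phi_0=\eta/(1+\log_2(1/\eta))$. By statement 3, there is $h_0>0$ such that every $H\in\mathcal C$ with $h(H)\le h_0$ has $\phi(H)<\phi_0$.

Let $G\in\mathcal C$ satisfy $h(G)\le\eta h_0$, and start with the partition $\{V\}$. Suppose some part induces a graph $H$ with more than $\eta m$ edges. Then $h(H)\le h_0$, so $H$ has a cut of conductance below $\phi_0$. Split off the side $S$ that has smaller volume in $H$. To pay for the cut edges, charge $\phi_0/2$ to each edge end of $H$ that lies in $S$. Repeat until no such part remains.

Whenever an edge end is charged, the number of edges inside its part drops by at least half. So each of the $2m$ ends is charged at most $1+\log_2(1/\eta)$ times, and at most $\eta m$ edges are cut in total. By (1), each final part has volume at most $2\eta$. Thus $\operatorname{fr}(G)\le2\eta$. ∎

### D. Optimal networks

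We first bound the Lotto value in terms of the cut surplus.

**Lemma 5.5.** *For every graph $G$ and every $\rho>0$,*
$$\bar\gamma(\rho)-2\operatorname{sur}(G)\ \le\ \Lambda(\rho;G)\ \le\ \min\Big\{\bar\gamma(\rho),\ \Big(\frac13-\frac{\operatorname{sur}(G)}{15}\Big)\rho\Big\}.$$
*The bound $\bar\gamma(\rho)$ is enforced by an independent attack whose intensity law depends only on $\rho$.*

*Proof.* Let $\theta=(1-1/\rho)_+$, and normalize $Y=\int_\theta^1(u^2-\theta^2)\,du$. Direct calculation gives
$$\bar\gamma(\rho)=\frac{\rho(1-\theta^3)}3=\theta^2+\rho Y=\rho\Big(\int_\theta^1(2u-u^2)\,du-Y\Big).\tag{9}$$

*The independent attack.* Use $a_i=(U_i^2-\theta^2)_+$, with independent $U_i$ uniform on $[0,1]$. Then $q_i^2\le\theta^2+z_i$. By (3) and (9), the expected payoff is at most $\theta^2+X=\bar\gamma(\rho)$.

*The lower bound.* For $\chi\in\{-1,1\}^V$ we have $\operatorname{avg}\chi_i\chi_j\ge-2\operatorname{sur}(G)$. By multilinearity the same holds on $[-1,1]^V$. Taking $\chi_i=1_{\{i\in S\}}-\mu(S)$ gives, for every real $u$,
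$$e(S)\ge\mu(S)^2-2\operatorname{sur}(G)\ge2u\mu(S)-u^2-2\operatorname{sur}(G).\tag{10}$$

The defender draws $u$ uniformly from $[1-1/\rho,1]$. If $u\ge\theta$, it uses intensity $u^2-\theta^2$ on every node, and otherwise it spends nothing. The expected cost is $\rho Y=X$.

Against intensities $a$, it wins the set $S_u=\{i:a_i\le u^2-\theta^2\}$. Each node satisfies $\int_\theta^12u\,1_{\{i\notin S_u\}}\,du\le a_i$. Since $\rho(1-\theta)\le1$, (10) shows that the payoff is at least
$$\rho\Big(\int_\theta^1(2u-u^2)\,du-\sum_i\mu_ia_i\Big)-2\operatorname{sur}(G).$$
Take expectations over $a$ and apply (9).

*The second upper bound.* Let $\chi\in\{-1,1\}^V$ be a maximum cut, and let $g(u)=u(1-u)$. The attacker draws a fair sign $\zeta$. Given $\zeta$, it draws independent $U_i\in[0,1]$ with distribution functions $u+\zeta\chi_ig(u)$. Each $U_i$ is unconditionally uniform. Since $g$ is 1-Lipschitz,
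$$\begin{aligned}\mathbb P(U_i\le u,\,U_j\le v)&=uv+\chi_i\chi_jg(u)g(v)\\&\le\tfrac12\big[u^2+v^2+\chi_i\chi_j\big(g(u)^2+g(v)^2\big)\big].\end{aligned}\tag{11}$$

Let $c_i\in[-1,1]$ be the average of $\chi_i\chi_j$ over the neighbors $j$ of $i$, and put $\psi_i(u)=u^2+c_ig(u)^2$. Its derivative $2u(1+c_i(1-u)(1-2u))$ is positive on $(0,1)$, so $\psi_i$ is an increasing bijection of $[0,1]$.

The attacker uses $a_i=\psi_i(U_i)$. Since $\sum\mu_ic_i=-2\operatorname{sur}(G)$ and $\int_0^1g^2=1/30$, the expected cost is $\frac13-\frac{\operatorname{sur}(G)}{15}$. We now normalize $Y$ to equal this number.

Against $z$, put $u_i=\psi_i^{-1}(\hat z_i)$. Averaging (11) over the edges bounds the payoff by $\sum\mu_i\psi_i(u_i)\le\sum\mu_iz_i$. The expectation of the last sum is at most $X=\rho Y$. ∎

*Proof of Theorem 4.3.* The upper bound follows from (4) and the independent attack of Lemma 5.5. If both $\operatorname{fr}(G_k)$ and $\operatorname{sur}(G_k)$ tend to zero, then Lemma 5.5 and Theorem 4.2(a) give $B\to\bar\gamma$.

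Conversely, suppose $B\to\bar\gamma$ at every ratio. Fix $\eta\in(0,1)$, put $b=\eta/12$, and normalize $Y=1/3$. Choose $\rho\le1$ so small that $X=\bar\gamma(\rho)\le b\eta$.

Draw $z$ from an optimal Blotto strategy, and independently draw $T$ uniformly from $[b,2b]$. Let $S=\{i:z_i\ge T\}$. The hard budget gives $\mu(S)\le X/b\le\eta$.

The attack $a_i=U_i^2$, with independent uniform $U_i$, has $q_i=\sqrt{\hat z_i}$. So (4) yields
$$X-o(1)\le\mathbb E\operatorname{avg}q_iq_j\le X-\tfrac12\mathbb E\operatorname{avg}(q_i-q_j)^2.$$
Since $|\hat z_i-\hat z_j|\le2|q_i-q_j|$, it follows that
$$\mathbb E\partial(S)\le b^{-1}\,\mathbb E\operatorname{avg}|\hat z_i-\hat z_j|\longrightarrow0.$$

Now let $\mu(W)>\eta$. Attack $W$ with intensity $2b$ and the other nodes with $cU_i^2$, where $c=(1-6b)/(1-\eta)>1$. The mean cost is at most $2b+(1-\eta)c/3=1/3$. By (3) and (4),
$$X-o(1)\le\mathbb E\mu(S\cap W)+X/c.$$
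Thus $\mathbb E\mu(S\cap W)$ is bounded away from zero for large $k$, uniformly in $W$. Lemma 5.4 gives $\operatorname{fr}(G_k)\le\eta$ for all large $k$, so the sequence is fragmentable.

Theorem 4.2(a) now gives $\Lambda(1;G_k)\to1/3$. The second upper bound of Lemma 5.5 then forces $\operatorname{sur}(G_k)\to0$. ∎

## VI. Performance on Random Networks

The simulations in [1] use Erdős–Rényi graphs and complete graphs. For these networks the limiting value can be found exactly. Call $(G_k)$ *quasirandom* if
$$\operatorname{disc}(G_k):=\max_S|e(S)-\mu(S)^2|\longrightarrow0.$$
Taking $S$ to be a single node shows that such sequences are hub-free.

Complete graphs are quasirandom. For Erdős–Rényi graphs $G(n,p)$ with $np\to\infty$, the discrepancy tends to zero in probability. Indeed, the numbers of edges inside and leaving a fixed set deviate from their means by $\epsilon n^2p$ with probability $e^{-\Omega(\epsilon^2n^2p)}$, and there are only $2^n$ sets.

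**Proposition 6.1.** *If $(G_k)$ is quasirandom, then for every $\rho>0$,*
$$B(\rho;G_k)\to L(\rho)^2\qquad\text{and}\qquad\Lambda(\rho;G_k)\to\bar\gamma(\rho).$$

*Proof.* By (2), $\beta_G(t)\le t^2+\operatorname{disc}(G)$. Theorem 4.1 therefore gives $\limsup B\le L^2$.

For the reverse inequality, the defender draws its intensities independently. If $\rho\ge1$, they are uniform on $[0,2X]$. If $\rho<1$, each is uniform on $[0,2Y]$ with probability $\rho$, and zero otherwise. Node $i$ is won with probability at least $1-a_i/(2X)$ in the first case, and at least $\rho(1-a_i/(2Y))$ in the second.

In both cases the set $S$ of nodes won satisfies $\mathbb E\mu(S)\ge L$. Jensen's inequality gives $\mathbb Ee(S)\ge L^2-\operatorname{disc}(G)$, and rounding costs $o(1)$.

Finally, (1) gives $\operatorname{sur}(G)\le2\operatorname{disc}(G)$, so the Lotto limit follows from Lemma 5.5. ∎

This has two consequences. First, on these networks the relaxation overstates the defender's payoff at every budget ratio. For $\rho\le1$ it does so by the factor $4/(3\rho)$, which is unbounded.

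Second, compare a complete graph, with limiting value $L^2$, to a path, with limiting value $\gamma$. We have
$$L(\rho)^2-\gamma(\rho)=\begin{cases}\rho(\rho-1)/4,&\rho\le1,\\[2pt] (\rho-1)(3\rho-1-\rho^2)/(4\rho^2),&1\le\rho\le2,\\[2pt] 1/(4\rho^2),&\rho\ge2.\end{cases}$$
The sign is that of $\rho-1$. Under hard budgets, passing from a path to a complete graph benefits whichever player has more resources.

## VII. Conclusion and Future Research

We studied the networked contest of [1] with budgets that cannot be exceeded. On large hub-free networks, the packing profile determines the value within a factor of two. Within subgraph-closed classes, expanders are the only obstruction to the Lotto relaxation. The networks that are best for the defender at all ratios consist of small communities with no unusually large cut.

Several questions remain open. For general networks we have not determined the value beyond the factor of two, and even for complete bipartite graphs we do not have the exact limit when $\rho<2$. For individual non-bipartite sequences we proved that fragmentability makes the relaxation exact, but not the converse. Finally, networks with dominant hubs, such as stars, lie outside the asymptotic results.
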